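\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\MA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{\bf Optimal Stopping and Experiment Selection in Truncated Sequential Tests: a Short Proof through Explicit Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the structure theorem of Li, Chen, Chen, Liu and Ying for Bayesian sequential tests with a choice of experiments and a bounded sample size. The theorem says that an optimal test stops when the log-likelihood ratio reaches one of two monotone boundaries, and that it selects experiments using only this statistic and the sample size. We define each boundary at the outset as the extreme value of a ratio of risks. Monotonicity and the bounds on the boundaries can be read off this formula, and a single induction then constructs an optimal test. The proof needs no concavity or continuity of a value function and no existence theorem from stochastic control. Its equality case shows that every optimal test has the same form up to ties.
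\end{abstract}

\section{Introduction}

A requestor who buys binary labels from a crowd pays for every answer, and some workers are more reliable than others. For each object, the requestor must settle whom to ask next, when to stop asking, and which class to report. \citet{Li21} treat these questions together as a Bayesian test of two simple hypotheses with at most $T$ observations. Their main result, Theorem~1 of that paper, identifies the optimal procedure as an adaptive sequential probability ratio test (Ada-SPRT):
\begin{enumerate}
\item Sampling ends when the log-likelihood ratio leaves an interval, which shrinks to a point as the sample size approaches $T$.
\item The side on which it leaves gives the decision.
\item Until then, the log-likelihood ratio and the sample size determine the next experiment.
\end{enumerate}

The usual arguments first study the minimal risk as a function of the evidence, and then extract the boundaries from the shape of that function. We write the boundaries down first. Let $\pi_0,\pi_1$ be the prior probabilities, and suppose that a design has risks $r_0$ and $r_1$ under the two hypotheses, sampling cost included. At log-likelihood ratio $l$, accepting $H_1$ at once is no worse than running this design exactly when
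\[
e^l\ \ge\ \frac{\pi_0(1-r_0)}{\pi_1r_1}.
\]
The upper boundary is therefore the logarithm of the supremum of the right side, taken over the designs that fit into the remaining time. It is non-increasing because fewer designs fit as time passes. It is bounded because a design that samples pays for at least one observation. It remains only to choose the experiments, which takes one backward induction.

Section~\ref{sec:related} compares this argument with earlier ones, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} states the theorem and a converse, and evaluates the formula in a crowdsourcing example. Section~\ref{sec:discussion} contains closing comments. The supplement gives the complete proofs.

\section{Related Works}\label{sec:related}

The sequential probability ratio test is due to \citet{Wald45}, and its optimality to \citet{WW48}. \citet{Chernoff59} studied the adaptive choice of experiments as the sampling cost tends to zero. Recently, \citet{PVV25} gave a geometric proof of optimality for the classical test with symmetric Bernoulli hypotheses. For a fixed cost and a finite horizon, three lines of work are closest to ours.

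\begin{enumerate}
\item[1)] \emph{Comparison of designs.} \citet{Li21} follow the method of \citet{WW48} and take the existence of an optimal design from \citet{BS78}. Their Lemmas~5--7 (we use the numbering of the arXiv version) transfer designs from one history to another. These lemmas show that the gain from continuing depends on the data through the likelihood ratio, that the continuation sets are intervals, and that the intervals are nested. Experiment selection is treated in a further step. Our inequality \eqref{eq:compare} occurs in their proof of Lemma~6, where it serves to compare two values of $l$. We solve it for $l$ and take the result as the definition of the boundary, after which the three lemmas and the existence theorem are not needed.

\item[2)] \emph{Dynamic programming with a concave value function.} This method goes back to \citet{ABG49}; see \citet{Bertsekas05} for a textbook account. Dynamic programming with experiment selection, under various criteria, appears in \citet{Novikov08}, \citet{NJ13} and \citet{AC21}. The method gives the shortest earlier route to the theorem that we know. One verifies the Bellman recursion, proves that the value functions are concave, and uses continuity and endpoint values to locate their contact with the stopping loss. One then compares successive horizons and bounds the cost of continuing from below. We keep the classical backward induction of the verification step. The formula for the boundaries replaces all the later steps. Our converse comes from the case of equality in the induction, as does Theorem~4.2 of \citet{Novikov08}.

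\item[3)] \emph{Index formulas.} Expressing a point of indifference as a supremum of ratios over stopping rules is the device behind the index of \citet{Gittins79}. Our formula applies that device to the two risks of a test. We do not know of an earlier proof of the structure theorem that starts from it.
\end{enumerate}

\section{Model and Problem Setup}\label{sec:model}

We test $H_0:\theta=0$ against $H_1:\theta=1$, with prior probabilities $\pi_0,\pi_1>0$. The experiments form a finite set $I=\{1,\dots,M\}$. Given $\theta$ and the past, a response to experiment $\delta$ has density $f_{\theta,\delta}$ with respect to a $\sigma$-finite measure $\mu$ on $\RR^d$. This includes discrete and continuous responses.

An \emph{adaptive sequential design} $\sigma=(J,N,D)$ consists of selection rules $J=\{j_n\}$, a stopping time $N\ge0$, and a decision $D\in\{0,1\}$ based on $X_1,\dots,X_N$. The response $X_n$ comes from experiment $\delta_n=j_n(X_1,\dots,X_{n-1})$, and all rules are Borel. Each response costs $c$. The risks under the two hypotheses and the Bayes risk are
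\[
r_\theta(\sigma)=\P(D\ne\theta\mid\theta)+c\,\E(N\mid\theta),
\qquad
\R(\sigma)=\pi_0r_0(\sigma)+\pi_1r_1(\sigma).
\]
Let $\MA^k$ be the class of designs with $N\le k$. For a given truncation length $T\ge1$, a design is \emph{optimal} if it minimizes $\R$ over $\MA^T$.

The class $\MA^0$ has two members, $s_0$ and $s_1$, where $s_i$ accepts $H_i$ at once. Their risk pairs $(r_0,r_1)$ are $(0,1)$ and $(1,0)$, respectively. Every other design has $N\ge1$, and we say that it \emph{samples}. For a design $\sigma\in\MA^k$ that samples, $\sigma^x\in\MA^{k-1}$ denotes its \emph{remainder} after the first response $x$. It is obtained by fixing $X_1=x$ in the rules of $\sigma$ and counting only the later responses.

Put $\lambda_\delta(x)=\log\{f_{1,\delta}(x)/f_{0,\delta}(x)\}\in[-\infty,\infty]$, with the value $0$ where both densities vanish. The log-likelihood ratio of a design is
\[
l_0=0,\qquad l_n=\lambda_{\delta_1}(X_1)+\dots+\lambda_{\delta_n}(X_n).
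\]
The sum is almost surely defined, since under either hypothesis infinite terms can have only one sign. We do not need the condition on Kullback--Leibler divergences imposed by \citet{Li21}.

\section{Optimal Adaptive Sequential Probability Ratio Test}\label{sec:main}

\subsection{Structure of Optimal Adaptive Sequential Designs}

For $0\le n\le T$, define
\begin{equation}\label{eq:AB}
A^\dagger(n)=\sup_{\substack{\sigma\in\MA^{T-n}\\ r_0(\sigma)<1}}
\log\frac{\pi_0\{1-r_0(\sigma)\}}{\pi_1r_1(\sigma)},
\qquad
B^\dagger(n)=\inf_{\substack{\sigma\in\MA^{T-n}\\ r_1(\sigma)<1}}
\log\frac{\pi_0r_0(\sigma)}{\pi_1\{1-r_1(\sigma)\}}.
\end{equation}
The following is Theorem~1 of \citet{Li21}, with the existence of an optimal design included and the boundaries identified.

\begin{theorem}\label{thm:main}
Let $0<c\le1/2$. There is an optimal design $(J^\dagger,N^\dagger,D^\dagger)$, with experiments $\delta_n^\dagger$ and log-likelihood ratios $l_n^\dagger$, for which the following hold.
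\begin{enumerate}
\item[(i)] The boundaries \eqref{eq:AB} are real and satisfy
\begin{align}
&\log\frac{\pi_0}{\pi_1}=A^\dagger(T)\le A^\dagger(T-1)\le\dots\le A^\dagger(0)\le\log\frac{\pi_0(1-c)}{\pi_1c},\label{eq:chainA}\\
&\log\frac{\pi_0c}{\pi_1(1-c)}\le B^\dagger(0)\le B^\dagger(1)\le\dots\le B^\dagger(T)=\log\frac{\pi_0}{\pi_1},\label{eq:chainB}
\end{align}
and
\[
N^\dagger=\inf\{n\ge0:\ l_n^\dagger\ge A^\dagger(n)\ \text{ or }\ l_n^\dagger\le B^\dagger(n)\}.
\]
\item[(ii)] If $l^\dagger_{N^\dagger}\ge A^\dagger(N^\dagger)$, then $D^\dagger=1$. Otherwise $l^\dagger_{N^\dagger}\le B^\dagger(N^\dagger)$ and $D^\dagger=0$.
\item[(iii)] For some Borel function $j^\dagger$ with values in $I$, we have $\delta_n^\dagger=j^\dagger(l_{n-1}^\dagger,n)$ for $n=1,\dots,T$.
\end{enumerate}
\end{theorem}

The original statement speaks of ``the'' optimal design, although its authors note that there may be several. The next result describes all of them.

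\begin{proposition}\label{prop:all}
Let $0<c\le1/2$, and let $(J,N,D)$ be any optimal design. Almost surely, for every $n$:
\begin{enumerate}
\item[(i)] if $N=n$, then $l_n\ge A^\dagger(n)$ when $D=1$, and $l_n\le B^\dagger(n)$ when $D=0$;
\item[(ii)] if $N>n$, then $B^\dagger(n)\le l_n\le A^\dagger(n)$, and $\delta_{n+1}$ attains the minimum in the definition \eqref{eq:j} of $j^\dagger(l_n,n+1)$.
\end{enumerate}
\end{proposition}

Both proofs are in the supplement. Thus an optimal design can depart from the rules of Theorem~\ref{thm:main} only at a tie: either $l_n$ lies exactly on a boundary, or several experiments are equally good.

\begin{remark}\upshape
The exception for ties cannot be removed. Take $T=M=1$, $\pi_0=\pi_1$ and $c=1/10$. Let the response have three values, with probabilities $(\frac12,\frac14,\frac14)$ under $H_0$ and $(\frac14,\frac14,\frac12)$ under $H_1$. Sampling is optimal, with risk $\frac38+\frac1{10}<\frac12$. At the middle value either decision is optimal, whereas Theorem~\ref{thm:main}(ii) prescribes $H_1$. Whenever the two boundaries coincide, we resolve the tie in favor of $H_1$, as the original statement does at $n=T$.
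\end{remark}

\begin{remark}\upshape
The model of \citet{Li21} allows $c\in[0,1]$, but their statement tacitly requires $0<c\le1/2$. If $c>1/2$, no sequence satisfies \eqref{eq:chainA}, and stopping at once is optimal because it costs $\min(\pi_0,\pi_1)<c$. If $c=0$, our proof of Theorem~\ref{thm:main} applies unchanged with $x/0=\infty$ for $x>0$ and $\log0=-\infty$, but the boundaries before time $T$ may be infinite. This is unavoidable: for $N(0,1)$ against $N(1,1)$, a free observation strictly lowers the risk at every finite $l$.
\end{remark}

\begin{remark}\label{rem:one}\upshape
If at least one response must be collected, Theorem~\ref{thm:main} holds with the infimum in $N^\dagger$ taken over $n\ge1$. The proof covers this convention too.
\end{remark}

\subsection{Applications to Crowdsourcing}

In the two-coin model of \citet{DS79}, worker $i$ answers correctly with probability $\tau^i_{00}$ under $H_0$ and $\tau^i_{11}$ under $H_1$. Suppose that $\tau^i_{00}+\tau^i_{11}\ge1$ for all $i$. Asking worker $i$ once and reporting the answer has risks $(1-\tau^i_{00}+c,\ 1-\tau^i_{11}+c)$. Every other member of $\MA^1$ has $r_0+r_1\ge1$, so \eqref{eq:AB} gives
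\[
A^\dagger(T-1)=\log\frac{\pi_0}{\pi_1}+\log\max\Big\{1,\ \max_{i\in I}\frac{\tau^i_{00}-c}{1-\tau^i_{11}+c}\Big\}.
\]
As both accuracies of some worker tend to one, this tends to the upper bound in \eqref{eq:chainA}. That bound is therefore sharp, and by symmetry so is the lower bound in \eqref{eq:chainB}.

\section{Discussions}\label{sec:discussion}

Other properties of the Ada-SPRT can also be read off \eqref{eq:AB}. Adding workers can only widen the continuation interval, and raising $c$ can only narrow it. The prior enters both boundaries only through the shift $\log(\pi_0/\pi_1)$, so they need not be recomputed when an empirical Bayes estimate of the prior is updated.

We have treated the truncated structure theorem only, and not the results of \citet{Li21} on non-truncated tests and multiple objects. Formula \eqref{eq:AB} makes sense for any pool of experiments. Finiteness of $I$ is used only to choose a best experiment measurably.

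\clearpage
\appendix
\begin{center}
{\Large\bf Supplement}
\end{center}

Section~\ref{sec:proofs} proves Theorem~\ref{thm:main} and Proposition~\ref{prop:all}. The two short computations that it uses are carried out in Section~\ref{sec:lemmas}.

\section{Proofs of Technical Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The boundaries.}
The set over which the supremum in \eqref{eq:AB} is taken shrinks as $n$ grows, and it equals $\{s_0\}$ at $n=T$. The ratio $(1-r_0)/r_1$ equals $1\le(1-c)/c$ for $s_0$. Every other member of the set samples, so it has $r_0,r_1\ge c$ and ratio at most $(1-c)/c$. This proves \eqref{eq:chainA}. Exchanging the hypotheses gives \eqref{eq:chainB}.

\paragraph{The design.}
For $l\in[-\infty,\infty]$, put
\[
\pi(0|l)=\frac{\pi_0}{\pi_0+\pi_1e^l},\qquad \pi(1|l)=1-\pi(0|l),\qquad
\R_l(\sigma)=\pi(0|l)\,r_0(\sigma)+\pi(1|l)\,r_1(\sigma).
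\]
Call a design \emph{$(l,n)$-optimal} if it minimizes $\R_l$ over $\MA^{T-n}$. Since $\R_0=\R$, we seek a $(0,0)$-optimal design. The first lemma restates \eqref{eq:AB}, and the second is Bayes' formula.

\begin{lemma}\label{lem:stop}
The design $s_1$ is $(l,n)$-optimal if and only if $l\ge A^\dagger(n)$. The design $s_0$ is $(l,n)$-optimal if and only if $l\le B^\dagger(n)$.
\end{lemma}

\begin{lemma}\label{lem:step}
If $l$ is finite and $\sigma$ samples with first experiment $\delta$, then
\[
\R_l(\sigma)=c+\E_{l,\delta}\,\R_{l+\lambda_\delta(X)}(\sigma^X),
\]
where under $\E_{l,\delta}$ the response $X$ has density $m=\pi(0|l)f_{0,\delta}+\pi(1|l)f_{1,\delta}$.
\end{lemma}

We define designs $\sigma_n(l)\in\MA^{T-n}$ for $n=T,T-1,\dots,0$. For $n<T$ and finite $l$, let $\sigma_n(l,\delta)$ be the design that observes $X$ from experiment $\delta$ and then runs $\sigma_{n+1}(l+\lambda_\delta(X))$, and let
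\begin{equation}\label{eq:j}
j^\dagger(l,n+1)=\text{the least $\delta\in I$ that minimizes }\R_l(\sigma_n(l,\delta)).
\end{equation}
For $n\le T$ and $l\in[-\infty,\infty]$, set
\[
\sigma_n(l)=
\begin{cases}
\sigma_n(l,j^\dagger(l,n+1)) & \text{if } B^\dagger(n)<l<A^\dagger(n),\\
s_1 & \text{if } l\ge A^\dagger(n),\\
s_0 & \text{otherwise.}
\end{cases}
\]
The first case is empty at $n=T$, which starts the recursion. The rules of $\sigma_n(l)$ are jointly Borel in $l$ and the responses. Indeed, if this holds at $n+1$, then the $M$ risks in \eqref{eq:j} are Borel in $l$ by Tonelli's theorem, and hence so is their least minimizer.

Unless it has stopped earlier, the design $\sigma_0(0)$ has remainder $\sigma_n(l_n)$ after $n$ responses. It therefore stops, decides and selects as in (i)--(iii). Experiments selected after stopping are never performed, so we may define them by (iii) as well, with $j^\dagger(\pm\infty,\cdot)=1$.

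\paragraph{Optimality.}
We show by backward induction on $n$ that $\sigma_n(l)$ is $(l,n)$-optimal for every $l$. Outside the interval $(B^\dagger(n),A^\dagger(n))$ this is Lemma~\ref{lem:stop}, which also settles $n=T$.

Let $n<T$, let $l$ be finite, and let $\sigma\in\MA^{T-n}$ sample with first experiment $\delta$. Write $l'=l+\lambda_\delta(X)$. By Lemma~\ref{lem:step}, the induction hypothesis and \eqref{eq:j},
\begin{equation}\label{eq:main}
\begin{split}
\R_l(\sigma)=c+\E_{l,\delta}\,\R_{l'}(\sigma^X)
&\ \ge\ c+\E_{l,\delta}\,\R_{l'}(\sigma_{n+1}(l'))\\
&\ =\ \R_l(\sigma_n(l,\delta))\ \ge\ \R_l\big(\sigma_n(l,j^\dagger(l,n+1))\big).
\end{split}
\end{equation}
Hence one of the three designs $s_0$, $s_1$ and $\sigma_n(l,j^\dagger(l,n+1))$ is $(l,n)$-optimal. If $B^\dagger(n)<l<A^\dagger(n)$, then Lemma~\ref{lem:stop} excludes the first two, and the third is $\sigma_n(l)$. This completes the induction, and we take $(J^\dagger,N^\dagger,D^\dagger)=\sigma_0(0)$.

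Under the convention of Remark~\ref{rem:one}, take $\sigma_0(0,j^\dagger(0,1))$ instead. By \eqref{eq:main}, it is best among the designs that sample. \done

\subsection{Proof of Proposition~\ref{prop:all}}

Suppose that $\sigma$ is $(l,n)$-optimal and samples with first experiment $\delta$. Both of its risks are at least $c>0$. Hence $l$ is finite, because at $l=\pm\infty$ an immediate decision has risk zero. The inequality $\R_l(\sigma)\le\R_l(s_1)$ reads $\pi_1e^lr_1(\sigma)\le\pi_0\{1-r_0(\sigma)\}$. It forces $r_0(\sigma)<1$, and then $l\le A^\dagger(n)$ by \eqref{eq:AB}. Symmetrically, $l\ge B^\dagger(n)$.

Moreover, both inequalities in \eqref{eq:main} must be equalities. By the second, $\delta$ attains the minimum in \eqref{eq:j}. By the first, the nonnegative variable $\R_{l'}(\sigma^X)-\R_{l'}(\sigma_{n+1}(l'))$ has mean zero, so $\sigma^X$ is almost surely $(l',n+1)$-optimal.

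Now start from a $(0,0)$-optimal design and apply the last conclusion repeatedly. Almost surely on $\{N\ge n\}$, the remainder after $n$ responses is $(l_n,n)$-optimal. If this remainder is $s_0$ or $s_1$, Lemma~\ref{lem:stop} gives (i). If it samples, the two preceding paragraphs give (ii). \done

\section{Proof of Supporting Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:stop}}

For finite $l$, the inequality $\R_l(s_1)\le\R_l(\sigma)$ is equivalent to
\begin{equation}\label{eq:compare}
\pi_0\{1-r_0(\sigma)\}\le\pi_1e^l\,r_1(\sigma).
\end{equation}
This is automatic if $r_0(\sigma)\ge1$. By \eqref{eq:AB}, it holds for all the remaining $\sigma\in\MA^{T-n}$ exactly when $l\ge A^\dagger(n)$. The statement for $s_0$ is symmetric. At $l=\infty$ we have $\R_l(s_1)=0$ and $\R_l(s_0)=1$, and at $l=-\infty$ the reverse, so both statements hold there too. \done

\subsection{Proof of Lemma~\ref{lem:step}}

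Conditioning on the first response gives
\[
r_\theta(\sigma)=c+\int r_\theta(\sigma^x)f_{\theta,\delta}(x)\,d\mu(x),\qquad\theta=0,1.
\]
Multiply by $\pi(\theta|l)$, substitute $\pi(\theta|l)f_{\theta,\delta}(x)=\pi(\theta|l+\lambda_\delta(x))\,m(x)$, and sum over $\theta$. \done

\end{document}
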